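# Sharp Bounds on the Excess Variance of Multi-Agent Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-agent policy gradient (MAPG) can be estimated with a centralised or a decentralised critic. Kuba et al. bounded the excess variance of the former by a quantity linear in the number of agents, using an argument that treats different time steps as uncorrelated. We determine the worst-case excess variance up to universal constants, for all values of the problem parameters, both for independently sampled steps and for steps taken from one trajectory. For independent steps, we strengthen the known bound and show that its growth with the number of agents stops at a level fixed by the reward range. On a trajectory, the known bound fails and the excess can have either sign. We prove a replacement whose leading term has order $(1-\gamma^2)^{-3/2}$, grows with the square root of the number of agents, and has the optimal constant $\sqrt{2\pi}$. If only rewards and scores are bounded, the exact order is $(1-\gamma)^{-5/2}$ for any team of at least two agents. We also bound sharply the variance lost by using the per-step optimal baseline on a trajectory.

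## 1 Introduction

Policy gradient methods improve a stochastic policy by following sampled gradients of the expected return [15], so their efficiency depends on the variance of those samples. In cooperative multi-agent reinforcement learning (MARL), this variance depends on the critic. Under *centralised training with decentralised execution* (CTDE), the critic sees the joint action [5]. Under *decentralised training* (DT), it sees only the learner's own action. Exact critics of the two kinds give the same expected gradient, and it is natural to ask how far apart the variances can be.

Lyu et al. [11] showed that, for one sampled step, the centralised critic never gives the smaller variance. Kuba et al. [10] bounded the difference from above by a sum with one term for each of the other agents. This linear scaling remains the reference point in recent work [16], and Syed and Bai [14] obtain related comparisons for games with a known dependency structure. The bound of [10] leaves two questions open. It comes with no matching example. Also, its proof adds variances over time, which is justified for independently sampled steps but not for the rollouts that on-policy algorithms use.

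In single-agent learning, correlation between steps is known to matter. Cheng et al. [3] design control variates for it, Huang and Jiang [8] give exact covariance formulas for trajectory estimators, and Keane and Gao [9] derive the baseline that is optimal for a whole trajectory. These works do not bound the gap between centralised and decentralised critics. To our knowledge, the size of that gap on a trajectory has not been determined.

This paper answers both questions. Our contributions are the following.

1. For independent steps, we improve the bound of [10] to one that is also uniformly bounded in the number of agents.
2. We remove the independence requirement and prove two-sided bounds on a trajectory. The main tool is a new dimension-free martingale inequality.
3. We construct finite games that match these bounds up to universal constants for all parameter values. They match the leading constants exactly as $\gamma\to1$.
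4. We give a sharp bound on the suboptimality, on a trajectory, of the optimal baseline of [10].

## 2 Preliminaries & Background

Section 2.1 fixes the model, Section 2.2 defines the estimators, and Section 2.3 states the result we improve.

### 2.1 Markov Games and Advantages

We consider a Markov game with $n\ge2$ agents, a shared reward $r(s,\mathbf a)$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. At state $s$, the agents draw the components of $\mathbf a=(a^1,\dots,a^n)$ independently, with $a^j\sim\pi^j_{\theta}(\cdot|s)$. The law of the state at time $t$ is $d^t$. The state and state-action value functions of the joint policy are $V$ and $Q$. The *local advantage* of agent $j$ is

$$A^j(s,\mathbf a)=Q(s,\mathbf a)-\mathbb E_{a^j\sim\pi^j_\theta}[Q(s,\mathbf a)].$$

Fix a learner $i$. Its decentralised critic is $Q^i(s,a^i)=\mathbb E_{\mathbf a^{-i}}[Q(s,\mathbf a)]$, where $\mathbf a^{-i}$ collects the other agents' actions. Define

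$$\alpha=Q^i-V,\qquad \xi=Q-Q^i,\qquad u=\nabla_{\theta^i}\log\pi^i_\theta(a^i|s).$$

Thus $\alpha$ is the learner's share of the joint advantage, $\xi$ is the other agents' share, and $u$ is the learner's score. A subscript $t$ means evaluation at $(s_t,\mathbf a_t)$. We write $|\cdot|$ for the Euclidean norm, $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$, and $\mathbf{Var}[Y]=\mathbb E|Y-\mathbb EY|^2$.

### 2.2 MAPG Estimators and Sampling Schemes

As in [10], the critics are exact, and the CTDE and DT estimators are

$$\mathbf g_{\rm C}=\sum_{t\ge0}\gamma^tQ_tu_t,\qquad \mathbf g_{\rm D}=\sum_{t\ge0}\gamma^tQ^i_tu_t .$$

Their variances depend on the joint law of the samples, so we distinguish two schemes.

- **Independent sampling.** The pairs $(s_t,\mathbf a_t)$ are independent, with $s_t\sim d^t$.
- **Trajectory sampling.** The pairs $(s_t,\mathbf a_t)$ form one rollout of the game.

The *excess variance* $\mathbf{Var}[\mathbf g_{\rm C}]-\mathbf{Var}[\mathbf g_{\rm D}]$ is denoted by $\Delta_{\rm ind}$ in the first scheme and by $\Delta_{\rm traj}$ in the second.

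### 2.3 The Existing Bound

Suppose that $|u|\le B$ and $|A^j|\le\epsilon_j$ for all $j$. Theorem 1 of [10] bounds the excess variance by

$$\frac{B^2\sigma^2}{1-\gamma^2},\qquad\text{where }\ \sigma^2=\sum_{j\ne i}\epsilon_j^2. \tag{1}$$

Its proof equates the variance of the discounted sum with the sum of the variances of its terms. It therefore establishes (1) for $\Delta_{\rm ind}$. Section 4 shows that (1) fails for $\Delta_{\rm traj}$ at every $\gamma\in(0,1)$.

## 3 Sharp Analysis of Multi-Agent Policy Gradient Estimates

We work under two assumptions, both of which are also used in [10].

**Assumption 1.** The reward and local advantages satisfy $|r|\le\beta$ and $|A^j|\le\epsilon_j$ for $j=1,\dots,n$.

**Assumption 2.** The score satisfies $|u|\le B$, and $\mathbb E_{a^i\sim\pi^i_\theta}[u]=0$ at every state.

All these constants are positive. The condition on $A^j$ holds automatically when $\epsilon_j=2\beta H$. Our results involve three derived quantities:

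$$\epsilon_*=\beta\sqrt{\frac{1+\gamma}{1-\gamma}},\qquad S=\frac{\min\{\sigma,\epsilon_*\}}{\sqrt{1-\gamma^2}},\qquad T=\frac{\gamma\min\{\epsilon_i,\epsilon_*\}}{1-\gamma}.$$

Here $S$ measures the noise contributed by the other agents, and $T$ measures the learner's future gradient.

### 3.1 Upper Bounds on the Excess Variance

We first compare the other agents' share of the advantage with a sum of random signs. Let $X=\sum_{j\ne i}\epsilon_jx_j$, where the $x_j$ are independent and uniform on $\{-1,1\}$. Say that $Y$ is *dominated* by $X$ if $\mathbb E\varphi(Y)\le\mathbb E\varphi(X)$ for every convex $\varphi$.

**Lemma 1.** *We have $|\alpha|\le\epsilon_i$. Conditionally on $(s,a^i)$, the variable $\xi$ is dominated by $X$.*

Lemmas 1–3 are proved in Appendix B.1. Lemma 1 combines the advantage decomposition of [10] with Hoeffding's convexity argument [7], and controls a single step. Advantages cannot be large at every step, because they all contribute to the variance of a bounded return. The next lemma expresses this. It rests on the law of total variance for returns [13], used in the manner of Azar et al. [1].

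**Lemma 2.** *Under either sampling scheme,*
$$\sum_{t\ge0}\gamma^{2t}\,\mathbb E\xi_t^2\le S^2\qquad\text{and}\qquad\sum_{k\ge1}\gamma^k\|\alpha_k\|_2\le T.$$

Next, we compute the excess variance exactly. Let $M_k=\sum_{t<k}\gamma^t\xi_tu_t$, so that $M_\infty=\mathbf g_{\rm C}-\mathbf g_{\rm D}$.

**Lemma 3.** *With expectations taken along a trajectory,*
$$\Delta_{\rm ind}=\sum_{t\ge0}\gamma^{2t}\,\mathbb E\big[\xi_t^2|u_t|^2\big]=\mathbb E|M_\infty|^2,\qquad \Delta_{\rm traj}=\Delta_{\rm ind}+2\sum_{k\ge1}\gamma^k\,\mathbb E\big[\alpha_k\langle M_k,u_k\rangle\big].$$

The extra term arises because the other agents' actions both add noise to the estimate and steer the state, which determines the later gradient terms. The Cauchy–Schwarz inequality gives the order of this term but not the best constant. The difficulty is that a vector-valued score can rotate. A score orthogonal to $M_k$ contributes nothing at time $k$, but it lengthens $M_k$ for later steps. The next lemma shows that rotation gains nothing to leading order, since its bound is asymptotically attained in dimension one.

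**Lemma 4 (Martingale alignment inequality).** *Let $(\mathcal G_t)$ be a filtration. Let $u_t\in\mathbb R^d$ be $\mathcal G_t$-measurable with $|u_t|\le1$. Let $\xi_t$ be $\mathcal G_{t+1}$-measurable and, conditionally on $\mathcal G_t$, dominated by $X$. Then $M_k=\sum_{t<k}\gamma^t\xi_tu_t$ satisfies*
$$\sum_{k\ge0}\gamma^k\,\mathbb E|\langle M_k,u_k\rangle|\le\sqrt{\frac\pi2}\;\frac{\sigma}{(1-\gamma^2)^{3/2}}.$$

The proof is in Appendix B.2. Together, the four lemmas give our main theorem.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$0\le\Delta_{\rm ind}\le B^2S^2=B^2\min\Big\{\frac{\sigma^2}{1-\gamma^2},\ \frac{\beta^2}{(1-\gamma)^2}\Big\}, \tag{2}$$

$$|\Delta_{\rm traj}-\Delta_{\rm ind}|\le\min\Big\{\frac{\sqrt{2\pi}\,B^2\epsilon_i\,\sigma}{(1-\gamma^2)^{3/2}},\ \ 2BT\sqrt{\Delta_{\rm ind}}\Big\}. \tag{3}$$

*Consequently, for any number of agents,*

$$-2B^2T\min\{S,T\}\le\Delta_{\rm traj}\le B^2S(S+2T)\qquad\text{and}\qquad|\Delta_{\rm traj}|\le\frac{4B^2\beta^2}{(1-\gamma)^{5/2}}. \tag{4}$$

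*Proof sketch.* (Appendix B.3 has the details.) The first identity of Lemma 3 and the first bound of Lemma 2 give (2). For (3), we estimate the extra term of Lemma 3 in two ways. Bounding $|\alpha_k|$ by $\epsilon_i$ reduces it to Lemma 4. Applying the Cauchy–Schwarz inequality reduces it to the second bound of Lemma 2. Combining (2) and (3) gives (4). ∎

Inequality (2) contains (1), and is strictly stronger whenever $\sigma>\epsilon_*$. If only the reward range is known, (1) gives $O(nB^2\beta^2H^3)$, while (2) gives $B^2\beta^2H^2$. Inequalities (3) and (4) cover trajectories, where (1) does not apply. The theorem is unchanged if the same bounded state baseline, such as $V$, is subtracted from both critics (see the proof of Lemma 3).

### 3.2 Matching Lower Bounds

We now show that Theorem 1 describes the true worst case. Suprema and infima below range over all games and policies satisfying Assumptions 1 and 2 with given $n,\gamma,\beta,B,\epsilon_1,\dots,\epsilon_n$. The symbol $\asymp$ denotes equality up to positive universal factors.

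**Theorem 2.** *For all values of the parameters,*

$$\sup\Delta_{\rm ind}\asymp B^2S^2,\qquad\sup\Delta_{\rm traj}\asymp B^2S(S+T),\qquad-\inf\Delta_{\rm traj}\asymp B^2T\min\{S,T\}. \tag{5}$$

*As $\gamma\to1$ with the other parameters fixed,*

$$\sup\Delta_{\rm ind}\sim\frac{B^2\sigma^2}{1-\gamma^2},\qquad\sup\Delta_{\rm traj}\sim-\inf\Delta_{\rm traj}\sim\frac{\sqrt{2\pi}\,B^2\epsilon_i\,\sigma}{(1-\gamma^2)^{3/2}}. \tag{6}$$

*The lower bounds hold already for finite games with deterministic transitions, two actions per agent, and a scalar parameter $\theta^i$.*

The proof is in Appendix B.4. Substituting two choices of parameters into (5) gives the following.

**Corollary 1.** *Let $\gamma\ge1/2$. If all $\epsilon_j$ equal some $\epsilon\le\beta$, then*
$$\sup\Delta_{\rm traj}\asymp B^2\epsilon^2\big(mH+\sqrt m\,H^{3/2}\big),\qquad m=\min\{n-1,\ \beta^2H/\epsilon^2\}.$$
*If the local advantages are unrestricted, then for every $n\ge2$,*
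$$\sup\Delta_{\rm ind}\asymp B^2\beta^2H^2,\qquad\sup\Delta_{\rm traj}\asymp-\inf\Delta_{\rm traj}\asymp B^2\beta^2H^{5/2}.$$

On a trajectory, the worst-case cost of centralisation therefore has three regimes. It grows like $\sqrt n$ until $n\approx H$, grows linearly until $n\approx\beta^2H/\epsilon^2$, and is constant in order afterwards. Further growth requires the reward range itself to grow with the team. The negative infimum also shows that the one-step ordering of [11] does not extend to rollouts.

### 3.3 Excess Variance of the Per-Step Optimal Baseline

Lemma 2 also controls the effect of temporal correlation on baselines. Let $\mathbf g_{\rm C}(b)=\sum_t\gamma^t(Q_t-b_t)u_t$. Call $b$ *admissible* if each $b_t$ is a function of $(s_0,\mathbf a_0,\dots,s_t,\mathbf a_t^{-i})$ and $\sum_t\gamma^{2t}\mathbb E[b_t^2|u_t|^2]<\infty$. Put

$$h(s)=\mathbb E_{a^i}[\alpha u],\qquad w(s,\mathbf a)=\mathbb E\Big[\sum_{k\ge1}\gamma^kh(s_k)\,\Big|\,s_0=s,\ \mathbf a_0=\mathbf a\Big],$$

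where the second expectation is along a trajectory. Define

$$b^{\rm OB}(s,\mathbf a^{-i})=\frac{\mathbb E_{a^i}[Q|u|^2]}{\mathbb E_{a^i}|u|^2},\qquad b^{\rm traj}(s,\mathbf a^{-i})=b^{\rm OB}(s,\mathbf a^{-i})+\frac{\mathbb E_{a^i}\langle u,w\rangle}{\mathbb E_{a^i}|u|^2},$$

with $0/0=0$. The first is the optimal baseline (OB) of [10, Theorem 3], which minimises the variance of each step. The second is the Markov-game form of the baseline of Keane and Gao [9, Theorem 1]. Its optimality is essentially their result. The new part of the next theorem is the sharp bound on the gap.

**Theorem 3.** *Under trajectory sampling, $b^{\rm traj}$ minimises $\mathbf{Var}[\mathbf g_{\rm C}(b)]$ over admissible $b$, and*
$$0\le\mathbf{Var}[\mathbf g_{\rm C}(b^{\rm OB})]-\mathbf{Var}[\mathbf g_{\rm C}(b^{\rm traj})]\le B^2T^2.$$
*Whenever $\epsilon_i\le\beta$, a three-state game attains the upper bound.*

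The proof is in Appendix C. This bound does not depend on the number of agents.

## 4 Numerical Toy Example

A small game displays both signs of the trajectory effect. Two agents choose actions uniformly from $\{-1,1\}$. The learner is agent 1, with policy $\pi^1_\theta(a)\propto e^{\theta a}$ at $\theta=0$, so $u=a^1$. The initial state pays $a^1a^2$ and leads to the absorbing state $z=\kappa a^2$, where $\kappa\in\{-1,1\}$ is fixed. State $z$ pays $za^1$ at every step.

Here $V=0$, $Q=r$, $B=\beta=\epsilon_1=\epsilon_2=1$, and $T=\gamma/(1-\gamma)$. Lemma 3 gives $\Delta_{\rm ind}=1$. On a trajectory,

$$\mathbf g_{\rm D}=\kappa T\,a_0^2,\qquad\mathbf g_{\rm C}=(1+\kappa T)\,a_0^2,\qquad\Delta_{\rm traj}=1+2\kappa T,$$

where $a_0^2$ is the first action of agent 2.

**Table 1.** Variances in the toy game at $\gamma=0.99$.

| Sampling | $\mathbf{Var}[\mathbf g_{\rm C}]$ | $\mathbf{Var}[\mathbf g_{\rm D}]$ | Excess | Value of (1) |
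|---|---|---|---|---|
| Independent | 50.25 | 49.25 | 1 | 50.25 |
| Trajectory, $\kappa=1$ | 10000 | 9801 | **199** | 50.25 |
| Trajectory, $\kappa=-1$ | 9604 | 9801 | **−197** | 50.25 |

For $\kappa=1$, the excess equals $(1+\gamma)^2/(1-\gamma^2)$, which exceeds (1) for every $\gamma\in(0,1)$. For both values of $\kappa$, the second bound in (3) is an equality.

## 5 Conclusion

We have determined the worst-case excess variance of centralised over decentralised MAPG estimators under both sampling schemes. For a fixed reward range, it stays bounded as the team grows. On long trajectories, it is governed by a correlation term that per-step analysis omits, and we found the exact leading constant of that term. Our results concern exact critics and a fully observed state. Learned critics, partial observability, and the best constant in the $H^{5/2}$ bound remain open.

---

## A Preliminary Remarks

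Throughout the appendices, $Z$ is a standard normal variable. In the two remarks below, $\tilde X=\sum_jc_jx_j$ is a finite weighted sum of independent uniform signs, with variance $v$. Also, $m\in\mathbb R^d$, the vector $e\in\mathbb R^d$ has unit length, $\rho=|m|$, and $p=\langle m,e\rangle$.

The first remark is a form of the comparison inequalities of Eaton [4] and Pinelis [12]. We include a proof for completeness.

**Remark 1.** *Let $\psi:\mathbb R\to\mathbb R$ be even and $C^2$, with $\psi''$ convex and of polynomial growth. Then*
$$\mathbb E\psi(|m+\tilde Xe|)\le\mathbb E\psi(\rho+\sqrt vZ).$$

*Proof.* For real $a$, let $\chi_a(y)=\psi(a+\sqrt y)+\psi(a-\sqrt y)$ on $[0,\infty)$. Its derivative is $\frac12\int_{-1}^1\psi''(a+z\sqrt y)\,dz$, which is nondecreasing in $y$ because $\psi''$ is convex. Hence $\chi_a$ is convex. Taking $a=0$ shows that $y\mapsto\psi(\sqrt y)$ is convex.

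Since $|m\pm ye|^2=\rho^2+y^2\pm2yp$ and $|p|\le\rho$, it follows that
$$\psi(|m+ye|)+\psi(|m-ye|)\le\psi(\rho+y)+\psi(\rho-y).$$
By the symmetry of $\tilde X$, we obtain $\mathbb E\psi(|m+\tilde Xe|)\le\mathbb E\psi(\rho+\tilde X)$.

Next, Jensen's inequality gives
$$\mathbb E\psi(a+c_jx_j)=\tfrac12\chi_a(c_j^2)\le\tfrac12\mathbb E\chi_a(c_j^2Z^2)=\mathbb E\psi(a+c_jZ).$$
Replacing the signs by independent normal variables, one at a time, completes the proof. ∎

**Remark 2.** *We have $\mathbb E|m+\tilde Xe|^3\ge\rho^3+3v|p|$.*

*Proof.* Let $q^2=\rho^2-p^2$ and $\psi(y)=(y^2+q^2)^{3/2}$, so that $|m+ye|^3=\psi(p+y)$. By the AM–GM inequality,
$$\psi''(y)=3\sqrt{y^2+q^2}+\frac{3y^2}{\sqrt{y^2+q^2}}\ge6|y|,$$
with $\psi''(y)=6|y|$ when $q=0$. Thus $\psi''(p+z)+\psi''(p-z)\ge12|p|$. Taylor's formula now gives
$$\frac{\psi(p+y)+\psi(p-y)}2-\psi(p)=\frac12\int_0^{|y|}(|y|-z)\big[\psi''(p+z)+\psi''(p-z)\big]dz\ge3|p|y^2 .$$
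Set $y=\tilde X$ and take expectations. ∎

## B Proofs of the Variance Bounds

### B.1 Proofs of Lemmas 1, 2, and 3

**Proof of Lemma 1.** The actions are independent given $s$, so $\alpha=\mathbb E[A^i\mid s,a^i]$. Hence $|\alpha|\le\epsilon_i$.

Relabel the agents so that $i=1$. For $j\ge2$, set
$$D_j=\mathbb E[Q\mid s,a^1,\dots,a^j]-\mathbb E[Q\mid s,a^1,\dots,a^{j-1}]=\mathbb E[A^j\mid s,a^1,\dots,a^j].$$
Then $\xi=\sum_{j\ge2}D_j$ and $|D_j|\le\epsilon_j$. Moreover, $D_j$ has mean zero given $(s,a^1,\dots,a^{j-1})$.

A convex function $\varphi$ lies below its chord on $[c-\epsilon_j,c+\epsilon_j]$. With $c=\sum_{2\le l<j}D_l$, this gives
$$\mathbb E[\varphi(c+D_j)\mid s,a^1,\dots,a^{j-1}]\le\tfrac12\big[\varphi(c+\epsilon_j)+\varphi(c-\epsilon_j)\big].$$
The right side is again convex in $c$. Applying the inequality for $j=n,n-1,\dots,2$ proves the domination. ∎

**Proof of Lemma 2.** The statement involves only one-step marginals, so we may work on a trajectory. Lemma 1 gives $\mathbb E\xi_t^2\le\sigma^2$ and $\|\alpha_k\|_2\le\epsilon_i$. It remains to prove the two bounds involving $\epsilon_*$.

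The errors $e_t=r_t+\gamma V(s_{t+1})-V(s_t)$ are martingale differences, and
$$\sum_{k\ge0}\gamma^ke_{t+k}=R_t-V(s_t),\qquad R_t=\sum_{k\ge0}\gamma^kr_{t+k}.$$
Also, $\mathbb E[e_t\mid s_t,\mathbf a_t]=\alpha_t+\xi_t$ and $\mathbb E[\alpha_t\xi_t]=0$. Since $V(s_t)=\mathbb E[R_t\mid s_t]$, for every $t$ we have

$$\sum_{k\ge0}\gamma^{2k}\,\mathbb E[\alpha_{t+k}^2+\xi_{t+k}^2]\le\mathbb E(R_t-V(s_t))^2\le\mathbb ER_t^2\le\beta^2H^2. \tag{7}$$

Taking $t=0$ proves the first claim, because $\beta^2H^2=\epsilon_*^2/(1-\gamma^2)$.

For the second claim, use the identity
$$\gamma^k=\gamma^{2k}+(1-\gamma)\sum_{t=1}^k\gamma^t\gamma^{2(k-t)}.$$
Multiply it by $\mathbb E\alpha_{k+1}^2$, sum over $k\ge0$, and apply (7) at times $1$ and $t+1$. This yields
$$\sum_{k\ge0}\gamma^k\,\mathbb E\alpha_{k+1}^2\le\Big(1+(1-\gamma)\sum_{t\ge1}\gamma^t\Big)\beta^2H^2=(1+\gamma)\beta^2H^2.$$
By the Cauchy–Schwarz inequality,
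$$\sum_{k\ge1}\gamma^k\|\alpha_k\|_2\le\gamma\sqrt H\cdot\sqrt{1+\gamma}\,\beta H=\gamma H\epsilon_*.\qquad∎$$

**Proof of Lemma 3.** All summands are bounded by a constant times $\gamma^t$, so sums and expectations may be exchanged. Let $\mathcal G_t$ be generated by $(s_0,\mathbf a_0,\dots,s_{t-1},\mathbf a_{t-1},s_t,a_t^i)$.

In both schemes, $u_t$ is $\mathcal G_t$-measurable, $\xi_t$ is $\mathcal G_{t+1}$-measurable, and $\mathbb E[\xi_t\mid\mathcal G_t]=0$. Thus $(M_k)$ is a mean-zero martingale, and
$$\mathbb E|M_\infty|^2=\sum_t\gamma^{2t}\,\mathbb E[\xi_t^2|u_t|^2].$$
This number is the same in both schemes. Since $\mathbf g_{\rm C}=\mathbf g_{\rm D}+M_\infty$, the excess variance equals $\mathbb E|M_\infty|^2+2\mathbb E\langle M_\infty,\mathbf g_{\rm D}\rangle$. Conditioning the $k$-th term of $\mathbf g_{\rm D}$ on $\mathcal G_k$ gives
$$\mathbb E\langle M_\infty,\mathbf g_{\rm D}\rangle=\sum_k\gamma^k\,\mathbb E\big[Q^i_k\langle M_k,u_k\rangle\big]=\sum_k\gamma^k\,\mathbb E\big[\alpha_k\langle M_k,u_k\rangle\big].$$
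The last equality holds because $u_k$ has mean zero given $s_k$ and the earlier steps. For the same reason, subtracting a bounded function of the state from both critics changes nothing.

Under independent sampling, $M_k$ has mean zero and is independent of $(s_k,\mathbf a_k)$, so the last sum vanishes. ∎

### B.2 Proof of Lemma 4

We follow Burkholder's method [2] of proving a martingale inequality through a potential function. Both sides are homogeneous under a common scaling of the $\xi_t$ and $\epsilon_j$, so we may assume $\sigma^2=1-\gamma^2$. Write $K=\sum_k\gamma^k\mathbb E|\langle M_k,u_k\rangle|$. We must show that $(1-\gamma^2)K\le\sqrt{\pi/2}$.

**Step 1: the potential.** Define
$$f(x)=|x|+\sqrt{\pi/2}\;\mathbb E(Z-|x|)_+^2 .$$
For $x>0$,
$$f'(x)=1-\sqrt{2\pi}\,\mathbb E(Z-x)_+,\qquad f''(x)=\sqrt{2\pi}\,\mathbb P(Z>x)=\int_x^\infty e^{-z^2/2}dz .$$
Since $f'(0+)=0$, the function $f$ is even, nonnegative, convex and $C^2$. Also, $f(0)=\frac12\sqrt{\pi/2}$.

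Gaussian integration by parts gives $\mathbb E(Z-x)_+^2+x\,\mathbb E(Z-x)_+=\mathbb P(Z>x)$. Therefore

$$2f(x)=xf'(x)+f''(x)+|x|. \tag{8}$$

For $\tau>0$ and $y\in\mathbb R$, put
$$F_\tau(y)=\tau f(y/\sqrt\tau),\qquad G_\tau(y)=F_\tau(y)+\frac{|y|^3}{6\sqrt\tau}.$$
With $x=y/\sqrt\tau$, we have $G_\tau''(y)=f''(x)+|x|$. The derivative of this expression in $x$ is $\operatorname{sign}(x)(1-e^{-x^2/2})$, which is nondecreasing. So $G_\tau''$ is convex, and Remark 1 applies to $G_\tau$.

By (8), $\partial_\tau F_\tau(y)=f(x)-\frac12xf'(x)=\frac12G_\tau''(y)$. Hence

$$\partial_\tau G_\tau(y)=\tfrac12G_\tau''(y)-\frac{|y|^3}{12\tau^{3/2}}. \tag{9}$$

**Step 2: one time step.** Fix $k$ and set $\tau=\gamma^{2k}$, $\tau'=\gamma^{2k+2}$ and $v=\tau-\tau'$. Then $\tilde X=\gamma^kX$ has variance $v$. Fix $m\in\mathbb R^d$, let $\rho=|m|$, and consider
$$\Psi(u)=\mathbb EF_{\tau'}(|m+\tilde Xu|)+\frac{v\,|\langle m,u\rangle|}{2\sqrt{\tau'}} .$$
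Because $F_{\tau'}$ is even and convex, $F_{\tau'}(|\cdot|)$ is convex on $\mathbb R^d$. So $\Psi$ is convex, and its maximum over $|u|\le1$ is attained at a unit vector $e$.

Write $F_{\tau'}(y)=G_{\tau'}(y)-|y|^3/(6\sqrt{\tau'})$. Apply Remark 1 to the first term and Remark 2 to the second. The terms in $|\langle m,e\rangle|$ cancel, leaving
$$\Psi(u)\le\Lambda(\tau'),\qquad\text{where}\quad\Lambda(\lambda)=\mathbb EG_\lambda\big(\rho+\sqrt{\tau-\lambda}\,Z\big)-\frac{\rho^3}{6\sqrt\lambda}.$$

Note that $\Lambda(\tau)=F_\tau(\rho)$. To differentiate $\Lambda$, we use the heat equation
$$\frac{d}{dz}\mathbb E\psi(\rho+\sqrt zZ)=\tfrac12\mathbb E\psi''(\rho+\sqrt zZ),$$
valid for $C^2$ functions whose second derivative has polynomial growth. Apply it first to $G_\lambda$, together with (9), and then to $|\cdot|^3$. For $\tau'<\lambda<\tau$, this gives

$$-\Lambda'(\lambda)=\frac{\mathbb E|\rho+\sqrt{\tau-\lambda}Z|^3-\rho^3}{12\lambda^{3/2}}=\frac1{4\lambda^{3/2}}\int_0^{\tau-\lambda}\mathbb E|\rho+\sqrt zZ|\,dz\le\frac{(\tau-\lambda)\sqrt{\rho^2+v}}{4\lambda^{3/2}} .$$

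Direct computation shows that
$$\int_{\tau'}^\tau(\tau-\lambda)\lambda^{-3/2}d\lambda=\frac{2\gamma^k(1-\gamma)^2}{\gamma},\qquad\frac v{2\sqrt{\tau'}}=\frac{(1-\gamma^2)\gamma^k}{2\gamma}.$$
Thus, for every $m$ and every $|u|\le1$,

$$\mathbb EF_{\tau'}(|m+\gamma^kXu|)+\frac{(1-\gamma^2)\gamma^k}{2\gamma}|\langle m,u\rangle|\le F_\tau(|m|)+\frac{(1-\gamma)^2\gamma^k}{2\gamma}\sqrt{|m|^2+v}. \tag{10}$$

**Step 3: summation.** Apply (10) conditionally on $\mathcal G_k$, with $m=M_k$ and $u=u_k$. The map $y\mapsto F_{\tau'}(|m+\gamma^kyu|)$ is convex, so domination lets us replace $X$ by $\xi_k$ on the left.

Domination also implies that each $\xi_t$ has conditional mean zero and conditional variance at most $1-\gamma^2$. Hence
$$\mathbb E|M_k|^2+v\le(1-\gamma^{2k})+\gamma^{2k}(1-\gamma^2)\le1.$$
Let $\Phi_k=\mathbb EF_{\gamma^{2k}}(|M_k|)$. Taking expectations and using Jensen's inequality, we obtain
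$$\Phi_{k+1}+\frac{1-\gamma^2}{2\gamma}\,\gamma^k\,\mathbb E|\langle M_k,u_k\rangle|\le\Phi_k+\frac{(1-\gamma)^2\gamma^k}{2\gamma}.$$
Since $\Phi_0=f(0)$ and $\Phi_k\ge0$, summing over $k$ gives
$$(1-\gamma^2)K\le2\gamma f(0)+(1-\gamma)=\gamma\sqrt{\pi/2}+(1-\gamma)\le\sqrt{\pi/2}.\qquad∎$$

### B.3 Proof of Theorem 1

By Lemmas 2 and 3, $0\le\Delta_{\rm ind}\le B^2\sum_t\gamma^{2t}\mathbb E\xi_t^2\le B^2S^2$. This is (2).

By Lemma 1, Lemma 4 applies to $(\xi_t,u_t/B)$ with the filtration from the proof of Lemma 3. Since $|\alpha_k|\le\epsilon_i$,
$$|\Delta_{\rm traj}-\Delta_{\rm ind}|\le2\epsilon_i\sum_k\gamma^k\,\mathbb E|\langle M_k,u_k\rangle|\le\frac{\sqrt{2\pi}\,B^2\epsilon_i\sigma}{(1-\gamma^2)^{3/2}}.$$
We also have $\|M_k\|_2\le\|M_\infty\|_2=\sqrt{\Delta_{\rm ind}}$. So Lemma 2 gives
$$|\Delta_{\rm traj}-\Delta_{\rm ind}|\le2B\sum_{k\ge1}\gamma^k\|\alpha_k\|_2\|M_k\|_2\le2BT\sqrt{\Delta_{\rm ind}}.$$
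This proves (3).

Let $\mu=\sqrt{\Delta_{\rm ind}}\le BS$. Then
$$\max\{-B^2T^2,\,-2B^2ST\}\le\mu^2-2BT\mu\le\Delta_{\rm traj}\le\mu^2+2BT\mu\le B^2S(S+2T).$$
Finally, $S\le\beta H$ and $T\le\sqrt2\,\beta H^{3/2}$, so $|\Delta_{\rm traj}|\le(1+2\sqrt2)B^2\beta^2H^{5/2}$. This proves (4). ∎

### B.4 Proof of Theorem 2

The upper bounds in (5) and (6) follow from Theorem 1. All lower bounds come from one family of games. In these games the return is nearly linear in the actions, and the learner's score is aligned with the accumulated noise.

**Step 1: the games.** Fix an integer $N\ge2$ and numbers $0<\delta_j\le\epsilon_j$. Put $\delta^2=\sum_{j\ne i}\delta_j^2$.

Agent $j$'s action at time $t$ is $x_{t,j}\in\{-1,1\}$. The state is the history of joint actions, starting from the empty history. Histories of length $N$ are absorbing. The other agents play uniformly. The learner uses
$$\pi^i_\theta(x|s)=\frac{\exp(B\theta\kappa(s)x)}{2\cosh(B\theta)}\qquad\text{at }\theta=0,$$
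with signs $\kappa(s)\in\{-1,1\}$ to be chosen in Step 2. Thus all actions are independent uniform signs, and $u_t=B\kappa(s_t)x_{t,i}$. The value functions do not depend on $\kappa$.

Let $W=\sum_{t<N}\sum_{j=1}^n\gamma^t\delta_jx_{t,j}$, and let $[y]_\ell$ denote $y$ clipped to $[-\ell,\ell]$. We use two reward schemes, both with $|r|\le\beta$. In each, $Y$ denotes the discounted return.

- **Delayed rewards.** Let $\ell=\beta H\gamma^N$. The reward is zero before time $N$ and $(1-\gamma)\gamma^{-N}[W]_\ell$ from then on. So $Y=[W]_\ell$. Set $\eta^2=(\delta^2+\delta_i^2)/(\epsilon_*^2\gamma^{2N})$.
- **Immediate rewards.** The reward is $[\sum_j\delta_jx_{t,j}]_\beta$ for $t<N$ and zero afterwards. Set $\eta^2=(\delta^2+\delta_i^2)/\beta^2$.

For $t<N$, write $\partial_{t,j}Y=\frac12(Y|_{x_{t,j}=1}-Y|_{x_{t,j}=-1})$. We claim that in both schemes

$$0\le\partial_{t,j}Y\le\gamma^t\delta_j,\qquad\|\gamma^t\delta_j-\partial_{t,j}Y\|_2\le\eta\,\gamma^t\delta_j. \tag{11}$$

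For delayed rewards, let $W^{(z)}$ be $W$ with $x_{t,j}$ replaced by $z\in[-1,1]$. Then
$$1-\frac{\partial_{t,j}Y}{\gamma^t\delta_j}=\frac12\int_{-1}^1\mathbf 1\{|W^{(z)}|>\ell\}\,dz .$$
This variable lies in $[0,1]$. By Markov's inequality, its mean is at most $\mathbb EW^2/\ell^2\le\eta^2$. Its second moment is therefore at most $\eta^2$, which proves (11). For immediate rewards, apply the same argument to the reward at time $t$.

For $t<N$, the quantity $\gamma^tQ_t$ differs from $\mathbb E[Y\mid s_t,\mathbf a_t]$ by a function of $s_t$. Hence
$$\gamma^tA^j_t=x_{t,j}\,\mathbb E[\partial_{t,j}Y\mid s_t,\mathbf a_t].$$
All advantages vanish at absorbing states. So $|A^j|\le\delta_j$, and Assumptions 1 and 2 hold.

**Step 2: the excess variance of these games.** Let
$$X_t=\sum_{j\ne i}\delta_jx_{t,j},\qquad v_k=\delta^2\sum_{t<k}\gamma^{2t}.$$
For $t<N$,
$$\gamma^t(X_t-\xi_t)=\mathbb E[W-Y\mid s_t,\mathbf a_t]-\mathbb E[W-Y\mid s_t,x_{t,i}].$$
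As in the Efron–Stein inequality [6], reveal the actions $x_{t,j}$, $j\ne i$, one at a time. This writes the right side as a sum of orthogonal terms. The $j$-th term is $x_{t,j}$ times a conditional expectation of $\gamma^t\delta_j-\partial_{t,j}Y$. So (11) gives $\|X_t-\xi_t\|_2\le\eta\delta$.

We also have $\|X_t\|_2=\delta$, and $\|\xi_t\|_2\le\delta$ by Lemma 1. For $\eta\le1$, Lemma 3 yields

$$(1-\eta)^2B^2v_N\le\Delta_{\rm ind}\le B^2v_N. \tag{12}$$

For $k<N$, define $L_k=\sum_{t<k}\gamma^t\kappa(s_t)x_{t,i}X_t$. The variable $X_t$ is symmetric and independent of $(s_t,x_{t,i})$. Hence, for any choice of $\kappa$, the variable $L_k$ has the law of $\sum_{t<k}\gamma^tX_t$, a weighted sum of independent signs with variance $v_k$. By orthogonality of martingale differences,
$$\|M_k/B-L_k\|_2\le\eta\sqrt{v_k}.$$
Moreover, $\alpha_k=\lambda_kx_{k,i}$, where $\lambda_k=\gamma^{-k}\mathbb E[\partial_{k,i}Y\mid s_k]$. By (11), $0\le\lambda_k\le\delta_i$ and $\|\delta_i-\lambda_k\|_2\le\eta\delta_i$.

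The scalar $M_k$ is a function of the history $s_k$, and it involves $\kappa$ only at proper prefixes of $s_k$. Given $\omega\in\{-1,1\}$, we may therefore define recursively
$$\kappa(s_k)=\omega\operatorname{sign}(M_k),\qquad\text{with }\operatorname{sign}(0)=1.$$
Then $\alpha_kM_ku_k=\omega B\lambda_k|M_k|$. Two applications of the Cauchy–Schwarz inequality give
$$B^{-1}\mathbb E[\lambda_k|M_k|]\ge\mathbb E[\lambda_k|L_k|]-\delta_i\eta\sqrt{v_k}\ge\delta_i\big(\mathbb E|L_k|-2\eta\sqrt{v_k}\big).$$
By Lemma 3,

$$\omega\,(\Delta_{\rm traj}-\Delta_{\rm ind})\ge2B^2\delta_i\sum_{k=1}^{N-1}\gamma^k\big(\mathbb E|L_k|-2\eta\sqrt{v_k}\big). \tag{13}$$

**Step 3: proof of (5).** Take $N=\lceil H\rceil\ge2$ and $\delta_i=\min\{\epsilon_i,\epsilon_*\}/100$. Given $0<\zeta\le S/100$, take $\delta_j=\epsilon_j\zeta\sqrt{1-\gamma^2}/\sigma$ for $j\ne i$. Then
$$\delta=\zeta\sqrt{1-\gamma^2}\le\min\{\sigma,\epsilon_*\}/100.$$

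If $\gamma\ge1/2$, use delayed rewards, noting that $\gamma^N\ge\gamma\cdot\gamma^H\ge1/8$. If $\gamma<1/2$, use immediate rewards, noting that $\epsilon_*\le\sqrt3\beta$. In both cases, $\eta\le8\sqrt2/100<1/8$. Since $\gamma^{2N}\le e^{-2}$, inequality (12) gives

$$\tfrac12B^2\zeta^2\le\Delta_{\rm ind}\le B^2\zeta^2. \tag{14}$$

Hölder's inequality and $\mathbb EL_k^4\le3v_k^2$ give $\mathbb E|L_k|\ge\sqrt{v_k/3}$. Each bracket in (13) is therefore at least $\sqrt{v_k}/4$.

For $t\le N-2$, we have $\gamma^t\ge\gamma^{H-1}\ge1/e$. So $\gamma^k\sqrt{v_k}\ge\gamma\delta\sqrt k/e^2$ for $1\le k\le N-1$. Using $N-1\ge H/2$ and $\delta\sqrt H\ge\zeta$, we get
$$\sum_{k=1}^{N-1}\gamma^k\sqrt{v_k}\ge\frac{\gamma\delta}{e^2}\cdot\frac23\Big(\frac H2\Big)^{3/2}\ge\frac{\gamma H\zeta}{32}.$$
Since $\gamma H\delta_i=T/100$, inequality (13) becomes

$$\omega\,(\Delta_{\rm traj}-\Delta_{\rm ind})\ge B^2T\zeta/6400. \tag{15}$$

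With $\omega=1$ and $\zeta=S/100$, inequalities (14) and (15) give the first two lower bounds in (5). With $\omega=-1$ and $\zeta=\min\{S,T\}/12800$, they give
$$\Delta_{\rm traj}\le B^2\zeta\,(\zeta-T/6400)\le-B^2T\zeta/12800,$$
which is the third.

**Step 4: proof of (6).** Fix $q>0$. Use delayed rewards with $\delta_j=\epsilon_j$ for all $j$ and $N=\lceil qH\rceil$. As $\gamma\to1$, we have $\gamma^N\to e^{-q}$ and $\epsilon_*\to\infty$, so $\eta\to0$. By (12),
$$(1-\gamma^2)\Delta_{\rm ind}\to B^2\sigma^2(1-e^{-2q}).$$
Letting $q\to\infty$ proves the first statement of (6).

Now let $k=\lceil yH\rceil$ with $0<y<q$ fixed. Then $\gamma^k\to e^{-y}$ and $(1-\gamma^2)v_k\to\sigma^2(1-e^{-2y})$. The weights in $L_k$ are at most $\sigma$, while $v_k\to\infty$. By the Lindeberg central limit theorem, $L_k/\sqrt{v_k}$ converges in law to $Z$. Its second moment is $1$, so $\mathbb E|L_k|/\sqrt{v_k}\to\sqrt{2/\pi}$.

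Write the sum in (13) as the integral of a step function of $y$. Bounded convergence gives
$$(1-\gamma)\sqrt{1-\gamma^2}\sum_{k=1}^{N-1}\gamma^k\big(\mathbb E|L_k|-2\eta\sqrt{v_k}\big)\longrightarrow\sigma\sqrt{\frac2\pi}\,I_q,\qquad I_q=\int_0^qe^{-y}\sqrt{1-e^{-2y}}\,dy.$$
We have $(1-\gamma^2)^{3/2}=(1+\gamma)(1-\gamma)\sqrt{1-\gamma^2}$ and $(1-\gamma^2)^{3/2}\Delta_{\rm ind}\to0$. Hence, for either choice of $\omega$,
$$\liminf_{\gamma\to1}\ (1-\gamma^2)^{3/2}\,\omega\,\Delta_{\rm traj}\ge4\sqrt{2/\pi}\,I_q\,B^2\epsilon_i\sigma .$$
As $q\to\infty$, we have $I_q\to\pi/4$, and the right side tends to $\sqrt{2\pi}\,B^2\epsilon_i\sigma$. ∎

## C Proof of the Result about Baselines

**Proof of Theorem 3.** Let $\mathcal H_t$ be generated by $(s_0,\mathbf a_0,\dots,s_t,\mathbf a_t^{-i})$, and let $c(s)=\mathbb E_{a^i}|u|^2$. For admissible $b$, the terms of $U(b)=\sum_t\gamma^tb_tu_t$ are orthogonal and have mean zero. So the series converges in $L^2$, and
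$$\mathbb E\langle U(b),U(b')\rangle=\sum_t\gamma^{2t}\,\mathbb E[b_tb'_tc(s_t)].$$
By the Cauchy–Schwarz inequality, $(b^{\rm OB})^2c\le\mathbb E_{a^i}|Qu|^2$ and $(b^{\rm traj})^2c\le\mathbb E_{a^i}|Qu+w|^2$. Both right sides are bounded, so both baselines are admissible.

*Optimality.* Consider $\mathbb E\langle b_tu_t,\mathbf g_{\rm C}\rangle$. The terms of $\mathbf g_{\rm C}$ before time $t$ are $\mathcal H_t$-measurable and contribute zero. The terms after time $t$ have total conditional mean $\gamma^tw_t$ given $(\mathcal H_t,a^i_t)$. Therefore
$$\mathbb E\langle U(b),\mathbf g_{\rm C}\rangle=\sum_t\gamma^{2t}\,\mathbb E\big[b_t\langle u_t,Q_tu_t+w_t\rangle\big]=\mathbb E\langle U(b),U(b^{\rm traj})\rangle .$$
Since $\mathbf g_{\rm C}(b)=\mathbf g_{\rm C}-U(b)$, completing the square gives

$$\mathbf{Var}[\mathbf g_{\rm C}(b)]-\mathbf{Var}[\mathbf g_{\rm C}(b^{\rm traj})]=\sum_t\gamma^{2t}\,\mathbb E\big[(b_t-b_t^{\rm traj})^2c(s_t)\big]\ge0. \tag{16}$$

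*The upper bound.* Let $\bar w=\mathbb E_{a^i}w$. Since $\mathbb E_{a^i}u=0$, wherever $c>0$ we have
$$(b^{\rm OB}-b^{\rm traj})^2c=\frac{(\mathbb E_{a^i}\langle u,w-\bar w\rangle)^2}{c}\le\mathbb E_{a^i}|w-\bar w|^2 .$$
Where $c=0$, the left side vanishes. Put $\Gamma=\sum_{k\ge1}\gamma^kh(s_k)$. Then
$$\gamma^t(w_t-\bar w_t)=\mathbb E[\Gamma\mid\mathcal H_t,a^i_t]-\mathbb E[\Gamma\mid\mathcal H_t].$$
For different $t$, these are distinct increments of a Doob martingale of $\Gamma$. So, for $b=b^{\rm OB}$, the sum in (16) is at most $\mathbb E|\Gamma|^2$. By Lemma 2,
$$\|\Gamma\|_2\le B\sum_{k\ge1}\gamma^k\|\alpha_k\|_2\le BT.$$

*Equality.* Suppose that $\epsilon_i\le\beta$, so that $T=\gamma\epsilon_i/(1-\gamma)$. Let the learner play $a^i\in\{-1,1\}$ with $\pi^i_\theta(a^i)\propto e^{B\theta a^i}$ at $\theta=0$. Let the other agents' actions have no effect. The initial state pays zero and leads to the absorbing state $z=a^i_0$, which pays $\epsilon_iza^i$ at every step.

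Then $V=0$, $Q=r$ and $b^{\rm OB}=0$. Hence $\mathbf g_{\rm C}(b^{\rm OB})=BTa_0^i$, which has variance $B^2T^2$. The baseline $b^{\rm traj}$ equals $T$ at the initial state and zero elsewhere, so $\mathbf g_{\rm C}(b^{\rm traj})=0$. The gap is exactly $B^2T^2$. ∎
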